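\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\softmax}{\mathsf{softmax}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\GELU}{\mathsf{GELU}}
\newcommand{\LN}{\mathsf{LN}}

\title{An Elementary Proof that Graph Transformers with\\ Standard Attention Match the GD-WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph transformers often receive the structure of their input through an additive attention bias. Stoll, M\"uller, and Morris showed that such a model, the Generalized-Distance Transformer (GDT), has the same expressivity as the Generalized-Distance Weisfeiler--Leman algorithm (GD-WL). Their proof relies on the Lindemann--Weierstrass theorem, a cancellation argument for multisets, and universal approximation. Here, we give a one-page proof that needs none of these. We let the \texttt{[cls]} token supply the thresholds of the hidden units. The softmax denominator then only rescales the rows of a triangular matrix, and inverting this matrix yields the next colors exactly. The construction is explicit, allows real-valued distances, and works on any finite family of graphs with one layer per round.
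\end{abstract}

\section{Introduction}

Color refinement is the usual yardstick for the expressivity of graph models. Message-passing networks correspond to the Weisfeiler--Leman algorithm \citep{morris,xu}, and graph transformers with relative positional embeddings (PEs) correspond to its distance-based variant, the GD-WL \citep{gdwl}. The original simulation of the GD-WL modifies the attention mechanism. \citet[Theorem~1]{stoll} showed that ordinary softmax attention with an additive bias and a \texttt{[cls]} token is enough.

The obstacle is that color refinement counts, whereas softmax averages. \citet{stoll} approach it through an injectivity lemma for softmax. They split an equality of attention outputs by color, cross-multiply the denominators, and apply the Lindemann--Weierstrass theorem. This leaves an equality between multisets of pairwise sums, from which they recover the summands by a sorting argument. Finally, they appeal to universal approximation to turn attention outputs into colors.

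\paragraph{Present work}
We instead write down the weights of a whole layer and multiply out. Concretely, our proof
\begin{enumerate}
\item rests on two facts: the highest power of a large number dominates the lower ones, and a triangular matrix with positive diagonal is invertible;
\item produces exact one-hot colors, so no approximation error passes between layers; and
\item extends the formal statement from one graph with rational distances to finite families with real distances, at the smallest widths for which that statement can hold.
\end{enumerate}
\emph{The softmax denominator never has to be removed, because it does not change signs.}

\paragraph{Related work}
The theorem is due to \citet{stoll}, and we know of no other proof of the exact simulation with standard attention. \citet{gdwl} and \citet{black} obtain the equivalence when the attention matrix is multiplied, after the softmax, by a function of the distance. \citet{zhu} use additive biases, but approximate the refinement in an $\ell^p$ sense through the universal approximation theorem for transformers, possibly with many layers. More recently, \citet{flora} use the GD-WL to study truncated PEs.

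Our ingredients have precedents. Encoding a multiset by powers of a large base is standard \citep{zaheer,xu}. Following such an encoding by sorted thresholds, to obtain an invertible matrix, is the method of \citet{morris} for sum aggregation and is the closest ancestor of our argument. The triangular ReLU matrix also appears in the interpolation result of \citet{memorize}. \citet{weiss} and \citet{chiang} use a special token to extract counts from averages over strings. Our contribution is to combine these ideas so that the argument for sums applies directly to biased softmax attention. The upper bound is the customary induction \citep{morris,xu,zhu}, with the diagonal marked as in \citet{black} and \citet{stoll}.

\section{Generalized-Distance Transformer}

We first recall the algorithm and the model, and then state the theorem together with the idea of its proof.

\subsection{Expressivity and the GD-WL}

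Graphs $G=(V(G),E(G),\ell_V,\ell_E)$ are finite and non-empty, with node and edge embeddings $\ell_V,\ell_E$ taking values in $\R^d$. We write $[d]=\{1,\dots,d\}$, use $\ms{\cdot}$ for multisets, and denote the $c$-th one-hot row vector by $\bm e_c$. Sums over multisets count multiplicities.

A \emph{distance function} assigns to each graph a map $d_G\colon V(G)^2\to\R$. No metric axioms are required. Starting from a coloring $\chi^0$, by default the one induced by $\ell_V$, the GD-WL computes
\begin{equation}\label{eq:wl}
\chi^{t+1}(v)\coloneqq\hash\big(M^t(v)\big),\qquad
M^t(v)\coloneqq\ms{(d_G(v,w),\chi^t(w)) : w\in V(G)},
\end{equation}
where $\hash$ is injective and shared by all graphs under consideration.

\subsection{Defining the GDT}

The \emph{tokens} of $G$ are its nodes and one \texttt{[cls]} token, written $\star$, which has its own node and edge embeddings. Edge-level tokenization applies the same definition to a derived graph and needs no separate treatment. Given an absolute PE $\bm P$, a relative PE $\bm U$, and a neural network $\rho$, the input and the attention bias are
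\[
\bm X^0_v\coloneqq\ell_V(v)+\bm P_v\bm W_P,\qquad
\bm B_{vw}\coloneqq\rho(\ell_E(v,w))+\bm U_{vw}\bm W_U .
\]
Each of the $T$ layers has its own weights and computes
\begin{equation}\label{eq:layer}
\begin{aligned}
\bm A^t&\coloneqq\softmax\big(d^{-1/2}\bm X^t\bm W_Q(\bm X^t\bm W_K)^{\top}+\bm B\big)\bm X^t\bm W_V,\\
\bm X^{t+1}&\coloneqq\sigma(\bm A^t\bm W_1)\bm W_2 .
\end{aligned}
\end{equation}
Here, $\softmax$ acts on rows, $\bm W_1\in\R^{d\times d_f}$, and $\bm W_2\in\R^{d_f\times d}$. The entrywise activation $\sigma$ is $\ReLU(x)=\max(x,0)$ or $\GELU(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function. With $h$ heads, where $h$ divides $d$, the bias $\bm B_{vw}\in\R^h$ has one entry per head. Each head produces $d/h$ coordinates, and $\bm A^t$ is their concatenation times a matrix $\bm W_O$.

Equation~\eqref{eq:layer} is the layer that \citet{stoll} analyze. Appendix~\ref{app:extra} also covers other activations, residual connections, and layer normalization.

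\subsection{The expressive power of the GDT}

We prove the following result; see Appendix~\ref{app:main} for the formal statements and complete proofs.

\begin{theorem}[informal; \citealp{stoll}]\label{thm:main}
The GDT and the GD-WL simulate each other.
\begin{enumerate}
\item Given any distance function, suitable PEs and weights make the GDT compute the GD-WL colors.
\item Given any PEs and weights, a suitable distance function and initial coloring make the GD-WL colors determine the embeddings of the GDT.
\end{enumerate}
\end{theorem}

The work lies in the first statement. With the bias $d_G(v,w)\ln q$, token $v$ attends to $w$ with weight $q^{d_G(v,w)}/Z$, where $Z$ depends on $v$. For large $q$, a linear function of the attention output therefore has the form $s/Z$, where the score $s$ identifies $M^t(v)$. The \texttt{[cls]} token receives a known constant divided by the same $Z$. Hence, for any threshold $\theta$, another linear function of the attention output equals $(s-\theta)/Z$. Its sign compares $s$ with $\theta$, whatever the value of $Z$. One threshold per score makes the matrix of ReLU activations triangular, and $\bm W_2$ is found by solving a linear system.

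\begin{tcolorbox}[colback=gray!16,colframe=black,boxrule=1pt]
\textbf{Insight:} A threshold carried by the \texttt{[cls]} token is normalized together with the sum it is compared to.
\end{tcolorbox}

\section{Limitations}

Like the original theorem, our result assumes exact arithmetic, and the weights depend on the graphs to be processed. The entries of $\bm W_1$ can be very large. We make no claim about fixed precision or about the weights found by training.

\section{Conclusion}

We showed that one GDT layer computes one GD-WL round through a power-sum encoding and the inversion of one matrix. Given a \texttt{[cls]} token, biased softmax attention can thus be analyzed with the same elementary means as sum aggregation.

\appendix

\section{Proving that the GDT and the GD-WL simulate each other}\label{app:main}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper} below are the two parts of Theorem~\ref{thm:main}. Their proofs use no cited result.

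\subsection{Lower bound on the expressivity of the GDT}

\paragraph{Stating the main result}
Fix a finite family $\cG$ of graphs, a distance function, and an initial coloring. Let $K$ be one more than the largest distance between nodes. Following \citet{stoll}, set $d_G(v,\star)=d_G(\star,v)=K$ for every token $v$, and give $\star$ an initial color that no node has. We update the color of $\star$ by Equation~\eqref{eq:wl} as well, with $w$ still ranging over nodes, so node colors are unaffected. The distance $K$ occurs in $M^t(v)$ exactly when $v$ is a \texttt{[cls]} token. Consequently,
\begin{equation}\label{eq:separate}
\text{in every round, the colors of \texttt{[cls]} tokens differ from those of nodes.}
\end{equation}
Let $m_t$ be the number of token colors in round $t$, across all of $\cG$.

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $d\ge\max_{0\le t\le T}m_t$, and $d_f\ge\max_{1\le t\le T}m_t$, and let $h$ divide $d$. Name the colors of each round by distinct elements of $[d]$, in any way. For the relative PE $\bm U_{vw}=d_G(v,w)$, there are an absolute PE and weights, the latter shared by all graphs in $\cG$, such that
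\[
\bm X^t_v=\bm e_{\chi^t(v)}\qquad\text{for all tokens $v$ and all $0\le t\le T$.}
\]
\end{theorem}

The width conditions are necessary: the prescribed embeddings span a space of dimension $m_t$, which for $t\ge1$ lies in the row space of $\bm W_2$. For one graph with $n$ nodes, $d=d_f=n+1$ always suffices.

The formal statement of \citet[Appendix~C.1]{stoll} is the case of one graph with rational distances. They add the pair $(K,\chi^t(\star))$ to every multiset of round $t$, which changes no color class. Since our color names are arbitrary, every choice of their hash function is covered.

\paragraph{Proof overview}
We assign distinct scores to the multisets, compute the attention output, and use the sorted scores as thresholds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scores.} Let $n$ be the largest order of a graph in $\cG$, and let $D$ be the finite set of distances, including $K$. Fix an integer $C>\max D-\min D$, so that the numbers $\delta+Cc$ with $(\delta,c)\in D\times[d]$ are distinct. For a multiset $M$ over $D\times[d]$, put
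\[
s(M)\coloneqq\sum_{(\delta,c)\in M}q^{\delta+Cc}.
\]
If $M\ne M'$, then $s(M)-s(M')\neq0$ for all large $q$, because the highest power that does not cancel dominates. There are finitely many multisets of size at most $n$, so we can fix $q>1$ for which their scores are distinct.

\emph{Attention.} Take $\bm P_v=\bm e_{\chi^0(v)}-\ell_V(v)$ and $\bm W_P=\bm I$, which gives the claim for $t=0$. (If the node embeddings are already these one-hot vectors, as \citet{stoll} assume, then $\bm P=\bm0$.) Set $\rho=0$ and $\bm W_U=(\ln q,\dots,\ln q)\in\R^{1\times h}$. In every layer, set $\bm W_Q=\bm W_K=\bm0$ and $\bm W_V=\bm W_O=\bm I$. In each head, $v$ then attends to $w$ with weight proportional to $q^{d_G(v,w)}$.

Suppose the claim holds for some $t<T$, and write $m=m_{t+1}$. List the distinct multisets $M^t(v)$ as $M_1,\dots,M_m$, in increasing order of their scores $s_i\coloneqq s(M_i)$, and put $s_0\coloneqq0<s_1$. A token $v$ with $M^t(v)=M_i$ has the attention output
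\[
\bm A^t_v=\frac1{Z_i}\Big(q^K\bm e_{\chi^t(\star)}+\sum_{(\delta,c)\in M_i}q^\delta\bm e_c\Big),
\qquad Z_i\coloneqq q^K+\sum_{(\delta,c)\in M_i}q^\delta>0 .
\]

\emph{Thresholds.} We use $m$ hidden units and give any others zero weights. For $c\in[d]$ and $j\in[m]$, define
\[
(\bm W_1)_{cj}\coloneqq
\begin{cases}
-q^{-K}s_{j-1}&\text{if $c$ is the color of a \texttt{[cls]} token in round $t$,}\\
q^{Cc}&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:separate}, every color occurring in $M_i$ falls under the second case. Therefore,
\begin{equation}\label{eq:key}
(\bm A^t_v\bm W_1)_j=\frac{s_i-s_{j-1}}{Z_i}\eqqcolon\bm H_{ij}.
\end{equation}
This number is positive exactly when $j\le i$. Thus the $m\times m$ matrix $\ReLU(\bm H)$ is lower triangular with positive diagonal, and hence invertible. Let $\bm Y$ be the matrix with $i$-th row $\bm e_{\hash(M_i)}$. For $\sigma=\ReLU$, take $\bm W_2\coloneqq\sigma(\bm H)^{-1}\bm Y$. Then
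\[
\bm X^{t+1}_v=\sigma(\bm H)_i\,\bm W_2=\bm Y_i=\bm e_{\chi^{t+1}(v)} .
\]
For $\sigma=\GELU$, we have $\sigma(r\bm H)/r\to\ReLU(\bm H)$ as $r\to\infty$. By continuity of the determinant, $\sigma(r\bm H)$ is invertible for some finite $r$. The weights $r\bm W_1$ and $\sigma(r\bm H)^{-1}\bm Y$ then give the same exact output. In both cases, the claim holds for $t+1$.
\end{proof}

\subsection{Upper bound on the expressivity of the GDT}

For the converse, we store the attention bias in the distance. We also track the \texttt{[cls]} embedding, so that graph-level predictions are covered.

\begin{proposition}\label{prop:upper}
Fix any family of graphs, any PEs, and any weights of a GDT with $T$ layers. There are a non-negative distance function, an initial coloring, and maps $F_0,\dots,F_T$ such that
\[
(\bm X^t_v,\bm X^t_\star)=F_t(\chi^t(v))
\]
for every graph $G$ of the family, every $v\in V(G)$, and all $0\le t\le T$.
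\end{proposition}

\begin{proof}
Fix an injection $\iota\colon\{0,1\}\times\R^{4h}\to\R_{\ge0}$, which exists as the two sets have the same cardinality. Let $[v=w]$ be $1$ if $v=w$ and $0$ otherwise, and define
\[
d_G(v,w)\coloneqq\iota\big([v=w],\bm B_{vw},\bm B_{v\star},\bm B_{\star w},\bm B_{\star\star}\big),
\qquad \chi^0(v)\coloneqq(\bm X^0_v,\bm X^0_\star).
\]
Take $F_0$ to be the identity, and suppose $F_t$ exists. By Equation~\eqref{eq:layer}, the new embedding of a token $u$ is a function of
\begin{equation}\label{eq:data}
\bm X^t_u\quad\text{and}\quad\ms{(\bm B_{uw},\bm X^t_w):w\in V(G)\cup\{\star\}}.
\end{equation}
The color $\chi^{t+1}(v)$ determines $M^t(v)$. Applying $\iota^{-1}$ and $F_t$ to its elements yields
\[
\ms{\big([v=w],\bm B_{vw},\bm B_{v\star},\bm B_{\star w},\bm B_{\star\star},\bm X^t_w,\bm X^t_\star\big):w\in V(G)}.
\]
The unique tuple starting with $1$ supplies $\bm X^t_v$. The remaining data in \eqref{eq:data}, for both $u=v$ and $u=\star$, can be read off directly. This defines $F_{t+1}$.
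\end{proof}

The formal version in \citet[Appendix~C.2]{stoll} builds the hash from the layer itself, so it may merge multisets, and concludes that colors and embeddings induce the same partition. This version follows too. The proof expresses $(\bm X^{t+1}_v,\bm X^{t+1}_\star)$ as a function of $\ms{(d_G(v,w),(\bm X^t_w,\bm X^t_\star)):w\in V(G)}$. With that function as the hash of round $t$, induction gives $\chi^t(v)=(\bm X^t_v,\bm X^t_\star)$. Two nodes of a graph then have equal colors if and only if they have equal embeddings.

\section{Additional technical proofs}\label{app:extra}

We close with three variants of the construction and a remark on the \texttt{[cls]} token. Appendix~\ref{app:main} depends on none of them. Below, $\bm1$ is the all-ones column vector.

\paragraph{Unscaled distances}
We used the learnable weight $\bm W_U$ to scale the distances, whereas the construction of \citet{stoll} has $\bm B_{vw}=d_G(v,w)\in\mathbb Q$. That choice is the case $q=\mathrm e$ of ours, and it only requires distinct scores. Let $N$ be a common denominator of $D$. For $M\ne M'$, the difference $s(M)-s(M')$ is a non-zero Laurent polynomial with integer coefficients, evaluated at $\mathrm e^{1/N}$. It cannot vanish, because $\mathrm e$ is transcendental \citep{hermite}.

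\paragraph{Other activations}
Theorem~\ref{thm:lower} holds for every continuous $\sigma$ that is not a polynomial. For such $\sigma$, the functions $\bm x\mapsto\sigma(\bm x\bm u+b)$ span a dense subspace of the continuous functions on any compact subset of $\R^m$ \citep{leshno}. The rows $\bm H_i$ in \eqref{eq:key} are distinct, as their sign patterns differ. So the vectors $(\sigma(\bm H_i\bm u+b))_{i\in[m]}$ span a dense subspace of $\R^m$, which must be all of $\R^m$. Choose $(\bm u_j,b_j)_{j\in[m]}$ giving a basis, and use $\bm W_1\bm u_j+b_j\bm1$ as the new $j$-th column of the first weight matrix. Since $\bm A^t_v\bm1=1$, the hidden activations form the invertible matrix $(\sigma(\bm H_i\bm u_j+b_j))_{ij}$, and we solve for $\bm W_2$ as before. Proposition~\ref{prop:upper} holds for any $\sigma$.

\paragraph{Residual connections and layer normalization}
Consider the layer
\[
\bm X'=\bm X^t+\bm A^t,\qquad \bm X^{t+1}=\bm X'+\sigma(\LN(\bm X')\bm W_1)\bm W_2,
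\]
where $\bm A^t$ is now computed from $\LN(\bm X^t)$. On each row, $\LN(\bm x)=\gamma\bm z/\sqrt{\|\bm z\|^2/d+\varepsilon}+\bm\beta$, where $\bm z$ is $\bm x$ minus its mean, $\varepsilon>0$ is fixed, and $\gamma,\bm\beta$ are learnable. The new embedding is still a function of \eqref{eq:data}, so Proposition~\ref{prop:upper} is unchanged. We show that Theorem~\ref{thm:lower} also holds, provided $d_f$ is at least the total number of tokens.

Take $\bm\beta=\bm1^\top/d$ and choose $\gamma>0$ so that $\LN$ fixes all one-hot vectors. Then $\bm A^t$ is as before, and $\bm X'_v=\bm e_{\chi^t(v)}+\bm A^t_v$ has mean $2/d$. The map $\bm z\mapsto\bm z/\sqrt{\|\bm z\|^2/d+\varepsilon}$ is injective, so $\bm y_v\coloneqq\LN(\bm X'_v)$ determines $\bm X'_v$. The only coordinate of $\bm X'_v$ exceeding $1$ has index $\chi^t(v)$. Hence $\bm y_v$ also determines $\bm A^t_v$ and, by \eqref{eq:key}, the color $\chi^{t+1}(v)$. The required correction $\bm e_{\chi^{t+1}(v)}-\bm X'_v$ is therefore a function of $\bm y_v$.

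Choose $\bm u$ outside finitely many hyperplanes, so that distinct vectors $\bm y_v$ have distinct values $\bm y_v\bm u$. Sort these values as $a_1<\dots<a_k$ and pick $a_0<a_1$. Since $\bm y_v\bm1=1$, taking $\bm u-a_{j-1}\bm1$ as the $j$-th column of $\bm W_1$ gives the pre-activations $a_i-a_{j-1}$. They have the sign pattern of \eqref{eq:key}, and we finish as before, with the required corrections as the rows of $\bm Y$.

\paragraph{The role of the \texttt{[cls]} token}
The injectivity lemma in \citet[Appendix~C.1]{stoll} assumes only that two rational bias vectors $\bm v,\bm w$ have the same maximum and that the one-hot matrix $\bm X$ has two distinct rows. These hypotheses are too weak. Let $\bm X$ have the rows $\bm e_1,\bm e_1,\bm e_2,\bm e_2$, and take $\bm v=(2,1,2,1)$ and $\bm w=(2,0,2,0)$. Then
\[
\softmax(\bm v)\bm X=\softmax(\bm w)\bm X=(\tfrac12,\tfrac12),
\]
although the multisets of bias--color pairs differ. Their theorem is unaffected, as Theorem~\ref{thm:lower} shows. In the GDT, the \texttt{[cls]} token is alone in its color class and receives the same bias from every token, and these are the properties behind Equation~\eqref{eq:key}.

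\end{document}
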